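# Decoupled Learning without Smoothness: The Tight Cost of Gradient Staleness in Inter-Layer Model Parallelization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accumulated decoupled learning (ADL) cuts a network into $K$ modules. Module $k$ receives its gradients $D_k=2(K-k)$ batches late and is updated once every $M$ batches. The known convergence theorem requires gradients that are both Lipschitz continuous and bounded. We replace the two requirements by one condition that follows from either of them, and we determine the cost of staleness up to absolute constants. Suppose the gradient of module $k$ varies by at most $B_k$ over distance $\delta$, the noise variance is $\sigma^2$, and the initial loss gap is $\Delta$. For small $\epsilon$, the number of batches needed to find a $(\delta,\epsilon)$-Goldstein stationary point is
$$\Theta\Big(\frac{\Delta}{\delta\epsilon^3}\Big(\sigma^2+\sum_{k=1}^K(M+D_k)B_k^2\Big)\Big).$$
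ADL attains this bound when it is given momentum and a shared random step multiplier, and no randomized algorithm on the same pipeline does better. We also prove that unmodified ADL converges whenever the gradient is uniformly continuous.

## I. Introduction

Deep networks are expensive to train, and splitting them depth-wise over several devices is a simple way to share the work. Backpropagation (BP) leaves most of these devices waiting. Decoupled learning keeps them busy by letting each module apply gradients computed at earlier weights. Its analysis must say how much of the gained throughput is lost to these stale gradients.

Zhuang, Lin and Toh [1] introduced ADL, which combines decoupled learning with gradient accumulation. They assume an $L$-Lipschitz gradient and stochastic gradients of squared norm at most $A$. For $S$ updates, that is, $N=MS$ batches, they state the rate
$$\min_{s<S}\mathbb E\|\nabla f(\theta^s)\|^2=O\Big(\sqrt{AL\Delta\big(1+K(K-1)/M^2\big)/N}\Big).\tag{1}$$
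This result excludes the gradient jumps caused by ReLU activations, which occur in the networks trained in [1]. It also has no matching lower bound, so it does not identify what a deeper split or a longer accumulation really costs.

We address both points. Our contributions are:

- A guarantee for unmodified ADL that needs neither bounded nor Lipschitz gradients. In the smooth case, $K$ and $M$ disappear from the leading term of (1) (Theorem 1).
- A guarantee for nonsmooth nonconvex losses in which each module pays for its own delay, in proportion to the variation of its own gradient. No delay multiplies the noise variance (Theorem 2).
- A matching lower bound for every $K$, every $M$ and every profile $(B_k)$, valid for all randomized algorithms (Theorem 3).

Theorems 2 and 3 together form the main result.

## II. Related Works

### A. Delayed Gradient Based Methods

For smooth losses, Stich and Karimireddy [2] showed that delay affects only a lower-order term in the rate of SGD; see also [3]. The smooth case of Theorem 1 is the ADL counterpart of their result.

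Recent pipeline analyses also assume smoothness. Ilin and Richtárik [4] study a randomized model of PipeDream. Jung, Shin and Lee [5] derive a stage-weighted effective delay for Adam. Maranjyan et al. [6] treat stagewise accumulation under an additional Kurdyka–Łojasiewicz condition, with a bound governed by the largest delay and accumulation window. Gao and Deng [7] allow nonsmooth losses with delays but require weak convexity.

### B. Nonsmooth Nonconvex Optimization

Zhang et al. [8] gave dimension-free rates for Goldstein stationarity. Cutkosky, Mehta and Orabona [9] obtained the optimal rate $O(\delta^{-1}\epsilon^{-3})$ for Lipschitz losses through a reduction to online learning.

The work closest to Theorem 2 is that of Zhang and Cutkosky [10], who analyze undelayed momentum SGD with exponential step multipliers under a relaxed stationarity criterion. We take the multiplier from [10], and our energy inequality (8) is a form of the regret calculation behind [9], [10]. Our regularity condition is a module-weighted version of the bounded local subgradient variation of Diakonikolas and Guzmán [11].

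### C. Lower Bounds

The smooth nonconvex lower bounds are due to Carmon et al. [12] and Arjevani et al. [13]. Kornowski [14] recently proved that order $\delta^{-1}\epsilon^{-3}$ queries are needed for Lipschitz losses even with exact gradients. We claim no novelty for this undelayed rate. A bound on the total number of queries, however, does not rule out a pipeline that hides all of its delay.

Our construction uses the chain function of [12] and its device of bounding queries by a radial map and a penalty. It also uses the idea from [13] of concealing only the next coordinate of the chain, and hidden random directions as in the convex parallel lower bounds [15], [16]. The additional ingredient is a family of inner chains, one per module, that run simultaneously and have lengths matched to the delays.

## III. Preliminaries

### A. Pipeline with Gradient Accumulation

Write $\theta=(\theta_1,\dots,\theta_K)$, and let $\theta^s$ be the weights after $s$ updates. Batch $t\ge0$ produces a stochastic gradient $g^t=(g^t_1,\dots,g^t_K)$ at $\theta^{\lfloor t/M\rfloor}$. Set $g^t=0$ for $t<0$. The ADL iteration [1] is
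$$\hat g^s_k=\frac1M\sum_{j=0}^{M-1}g_k^{Ms+j-D_k},\qquad \theta^{s+1}=\theta^s-\gamma\hat g^s.\tag{2}$$
Our theorems hold for arbitrary integers $D_k\ge0$. We put $D=\max_kD_k$, which equals $2(K-1)$ in ADL.

The $j$th summand in (2) is stale by $d_{k,j}=-\lfloor(j-D_k)/M\rfloor$ updates. Hermite's identity gives $\frac1M\sum_jd_{k,j}=D_k/M$.

A *pipeline algorithm* is any randomized rule with the following access to the problem. When choosing $\theta^s$, it may use all earlier loss values and every block $g_k^t$ with $t<Ms-D_k$. After $N=MS$ batches it receives all outstanding blocks and outputs an arbitrary point.

### B. Stationarity

Let $a(\theta)$ be the expected output of BP at $\theta$. For a continuously differentiable loss, $a=\nabla f$. The Goldstein measure of this field is
$$\mathcal G_\delta(\theta)=\operatorname{dist}\big(0,\operatorname{conv}\{a(\theta'):\|\theta'-\theta\|\le\delta\}\big).$$
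A point is $(\delta,\epsilon)$-stationary if $\mathcal G_\delta(\theta)\le\epsilon$. If $\nabla f$ is $L$-Lipschitz, then $\|\nabla f(\theta)\|\le\mathcal G_\delta(\theta)+L\delta$.

## IV. The Proposed Method

We keep the forward pass, the backward pass and the accumulated gradient $\hat g^s$ of ADL. Fix $\alpha\in(0,1]$, put $\beta=1-\alpha$ and $v^0=0$, and update
$$v^{s+1}=\beta v^s+\alpha\hat g^s,\qquad\theta^{s+1}=\theta^s-\gamma\zeta_{s+1}v^{s+1}.\tag{3}$$
Each $\zeta_{s+1}$ is exponential with mean one and independent of everything before it. The modules can generate it from a common seed. There is no clipping or global normalization, so (3) adds no communication and no locking. The experiments in [1] already use momentum, and the multiplier is the only change to that update rule.

## V. Convergence Analysis

**Assumption 1.** We have $f(\theta^0)-\inf f\le\Delta$. The field $a$ is Borel and locally bounded, and for all $\theta,p$,
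$$f(\theta+p)-f(\theta)=\int_0^1\langle a(\theta+tp),p\rangle\,dt.$$

This identity holds for $C^1$ losses, and for BP in ReLU networks on a finite dataset [17].

**Assumption 2.** Given the earlier batches and the multipliers used so far, $\xi^t=g^t-a(\theta^{\lfloor t/M\rfloor})$ has mean zero and second moment at most $\sigma^2$.

Stale noise need not be centered given the *current* weights, because later modules may already have used the same batch. Our proofs allow for this dependence.

We first treat the original algorithm.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose $\|a(\theta)-a(\theta')\|\le B+L\|\theta-\theta'\|$ for all $\theta,\theta'$, where $B\ge0$ and $L>0$. If $64\gamma L(1+D/M)\le1$, then (2) satisfies*
$$\Big(\frac1S\sum_{s<S}\mathbb E\|a(\theta^s)\|^2\Big)^{1/2}\le4\sqrt{\frac{\Delta}{\gamma S}}+83\,\sigma\sqrt{\frac{\gamma L}{M}}+16B.$$

*Proof.* The proof is in Supplementary Material A.

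For $B=0$, tuning $\gamma$ bounds the mean squared gradient by
$$O\big(\sigma\sqrt{L\Delta/N}+L\Delta(M+D)/N\big).$$
A uniformly continuous gradient satisfies the hypothesis for every $B>0$, with a suitable $L$. Hence ADL reaches any prescribed accuracy on such losses.

The step-size restriction has the right order. For $f=L\theta_1^2/2$ and integer $d=D_1/M$, iteration (2) is unstable once $\gamma L>2\sin(\pi/(4d+2))$ [18].

When the gradient jumps, the term $16B$ cannot be made small. Method (3) removes this floor under the following condition.

**Assumption 3.** Whenever $\|\theta-\theta'\|\le\delta$,
$$\sum_{k=1}^K(M+D_k)\|a_k(\theta)-a_k(\theta')\|^2\le V.$$

Either assumption of [1] implies this. Smoothness gives $V=(M+D)L^2\delta^2$, and bounded gradients give $V=4(M+D)A$.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose $\alpha(1+D/M)\le1$, $\alpha S\ge1$ and $10\gamma\sqrt{V/M}\le\delta\sqrt\alpha$. Then (3) satisfies*
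$$\frac1S\sum_{s<S}\mathbb E\,\mathcal G_\delta(\theta^s)\le3Y+\frac{2\gamma}{\alpha\delta}Y^2,\qquad Y=5\sqrt{\frac\Delta{\gamma S}}+12\sqrt{\frac\alpha M}\,\big(\sqrt V+\sigma\big).$$

*Proof.* The proof is in Supplementary Material B.

**Corollary 1.** *Under Assumptions 1–3, with suitable $\alpha$ and $\gamma$, a uniformly chosen iterate of (3) has $\mathbb E\,\mathcal G_\delta\le\epsilon$ after*
$$N=O\Big(\Big(1+\frac\Delta{\delta\epsilon}\Big)\Big(\frac{\sigma^2+V}{\epsilon^2}+M+D\Big)\Big)$$
*batches.*

*Proof.* Let $\epsilon_0=\epsilon/200$ and choose
$$\alpha=\frac{M\epsilon_0^2}{\sigma^2+V+(M+D)\epsilon_0^2},\qquad\gamma=\frac{\alpha\delta}{10\epsilon_0},\qquad S=\Big\lceil\frac1\alpha\Big(1+\frac{10\Delta}{\delta\epsilon_0}\Big)\Big\rceil.$$
The conditions of Theorem 2 hold, and $Y\le(5+12\sqrt2)\epsilon_0\le22\epsilon_0$. The bound is therefore at most $(66+484/5)\epsilon_0\le\epsilon$. ∎

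For the converse, fix $B_1,\dots,B_K>0$ and consider losses with
$$\|a_k(\theta)-a_k(\theta')\|\le B_k\quad\text{for all }k\text{ and all }\|\theta-\theta'\|\le\delta.\tag{4}$$
They satisfy Assumption 3 with $V=\sum_k(M+D_k)B_k^2$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $V=\sum_k(M+D_k)B_k^2$, and suppose $\delta\epsilon\le c\Delta$ and $(M+D)\epsilon^2\le cV$. In sufficiently high dimension, for every pipeline algorithm that uses*
$$N\le c\,\frac{\Delta(\sigma^2+V)}{\delta\epsilon^3}$$
*batches, there is a $C^1$ problem satisfying Assumptions 1 and 2 and condition (4), with $\theta^0=0$, on which the output has $\mathbb E\,\mathcal G_\delta>\epsilon$.*

*Proof.* The proof is in Supplementary Material C.

**Corollary 2.** *In the range of $\epsilon$ given in Theorem 3, the minimax number of batches under (4) is*
$$\Theta\Big(\frac\Delta{\delta\epsilon^3}\Big(\sigma^2+\sum_k(M+D_k)B_k^2\Big)\Big),\tag{5}$$
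*and method (3) attains it.*

This follows by combining Corollary 1 with Theorem 3. It has three consequences.

1. *Speedup.* The pipeline needs only a constant factor more batches than undelayed training exactly when $\sum_k(M+D_k)B_k^2=O(\sigma^2+\sum_kB_k^2)$.
2. *Accumulation.* Raising $M$ lowers the staleness $D_k/M$ but never lowers (5). It costs only a constant factor as long as $M\sum_kB_k^2=O(\sigma^2+\sum_k(1+D_k)B_k^2)$.
3. *No single delay describes the cost.* Take $M=1$ and $B_k=1/(1+D_k)$ in ADL. Then $V\asymp\log K$. Charging every module the longest delay gives order $K$. Charging any subset of modules its shortest delay gives only order one.

## VI. Conclusion

We determined the batch complexity of accumulated decoupled learning for losses that need not be smooth, convex or Lipschitz. Staleness and accumulation enter through $\sum_k(M+D_k)B_k^2$, and this quantity is added to the noise variance. Our upper bounds use constant parameters tuned to the problem, and the lower bound requires high dimension. We have not evaluated (3) experimentally.

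## Supplementary Material A: Proof of Theorem 1

We begin with two lemmas that apply to both (2) and (3). Under the hypotheses of either upper bound, $a$ grows at most linearly, so all second moments below are finite.

Put
$$w_k=1+D_k/M,\qquad\bar w=\max_kw_k,\qquad\nu=\sigma/\sqrt M,\qquad\Xi=\sqrt{\Delta/(\gamma S)}.$$
For random sequences, let $(x,x')=\frac1S\sum_{s=0}^{S-1}\mathbb E\langle x^s,x'^s\rangle$ and $[x]^2=(x,x)$. For weights $u=(u_k)$, let $\|x\|_u^2=\sum_ku_k\|x_k\|^2$ and $[x]_u^2=\sum_ku_k[x_k]^2$. Sequences of network weights equal $\theta^0$ at negative indices, and all other sequences vanish there.

Define the filter $\mathcal T$ by $(\mathcal Tx)^0=0$ and $(\mathcal Tx)^{s+1}=\beta(\mathcal Tx)^s+\alpha x^s$. It is an average of delays, so $[\mathcal Tx]\le[x]$. With $a^s=a(\theta^s)$ and $\bar\xi^s=\frac1M\sum_{j<M}\xi^{Ms+j}$, set
$$m=\mathcal Ta,\qquad e=a-m,\qquad n=\mathcal T\bar\xi,\qquad y=m+n,\qquad v=\mathcal T\hat g.$$
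For (3), $v$ is the momentum buffer. For (2), it is an auxiliary sequence. In both cases
$$m^{s+1}-m^s=\alpha e^s.\tag{6}$$

**Lemma 1.** *Suppose $\alpha\bar w\le1$. Let $Z=\sqrt\alpha\,([e]_w+2\nu)$ and $X=\sqrt{(a,v)_+}+3Z$. Then $[m]\le X$ and $[v]\le X$. If also $\alpha S\ge1$, then $\mathbb E\|m^S\|\le2\alpha SX$.*

*Proof.* We first bound the staleness error $r=y-v$. Let
$$q_k^s=\frac1M\sum_{t=Ms-D_k}^{Ms-1}\xi_k^t$$
be the noise still in transit. The noise in $\hat g^s$ is $\bar\xi^s-(q^{s+1}-q^s)$. Since $q^0=0$, the filter maps the sequence $q^{s+1}-q^s$ to $\alpha(q-\mathcal Tq)$. Hence
$$r_k^s=\frac1M\sum_{j<M}\big(m_k^s-m_k^{s-d_{k,j}}\big)+\alpha(q-\mathcal Tq)_k^s.$$
By (6) and the triangle inequality, $[r_k]\le\alpha(D_k/M)[e_k]+2\alpha[q_k]$.

The $\xi_k^t$ are orthogonal in $L^2$, and each occurs in at most $\lceil D_k/M\rceil\le w_k$ of the sums $q_k^s$. Therefore
$$\sum_k\frac{[q_k]^2}{w_k}\le\frac1{SM^2}\sum_{t<MS}\mathbb E\|\xi^t\|^2\le\nu^2.$$
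It follows that
$$[r]_{1/w}\le\sqrt\alpha Z,\qquad[r]\le\sqrt{\alpha\bar w}\,Z\le Z.\tag{7}$$
Orthogonality also gives $\mathbb E\|n^s\|^2\le\alpha\nu^2\le Z^2/4$.

Next, $y^{s+1}=y^s+\alpha(a^s-y^s+\bar\xi^s)$, and $\bar\xi^s$ is centered given $(a^s,y^s)$. Squaring, taking expectations and summing yields
$$(a,y)\ge[y]^2+\frac{\mathbb E\|y^S\|^2}{2\alpha S}-\frac\alpha2\big([a-y]^2+\nu^2\big).\tag{8}$$
Since $[a-y]=[e-n]\le[e]_w+\nu$, the subtracted term is at most $Z^2/2$. By (7),
$$(a,r)\le[e]_w[r]_{1/w}+[m][r]\le Z^2+([y]+Z/2)Z.$$
Subtracting this from (8) and completing the square gives
$$\big([y]-Z/2\big)^2+\frac{\mathbb E\|y^S\|^2}{2\alpha S}\le(a,v)+\frac94Z^2.$$
Thus $[y]\le X-Z$ and $\mathbb E\|y^S\|\le\sqrt{2\alpha S}\,(X-3Z/2)$. All three claims follow from $m=y-n$ and $v=y-r$. ∎

**Lemma 2.** *Let $u$ be positive weights with maximum $\bar u$. Suppose $\|a(\theta)-a(\theta')\|_u\le b+\lambda\|\theta-\theta'\|$ for all $\theta,\theta'$. Then*
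$$[e]_u\le2b+\lambda\sum_{j\ge1}\alpha\beta^{j-1}[\theta-\theta^{\cdot-j}]+\sqrt{\frac{2\lambda\sqrt{\bar u}\,\Delta}{\alpha S}},$$
*where $\theta^{\cdot-j}$ is the sequence $(\theta^{s-j})_s$.*

*Proof.* Unrolling the filter gives
$$e^s=\sum_{j\ge1}\alpha\beta^{j-1}\big(a(\theta^s)-a(\theta^{s-j})\big)+\beta^sa^0.$$
By Minkowski's inequality, the series contributes at most $b+\lambda\sum_j\alpha\beta^{j-1}[\theta-\theta^{\cdot-j}]$. The last term contributes at most $\|a^0\|_u\min\{1,(\alpha S)^{-1/2}\}$.

It remains to bound $\|a^0\|_u$. If $a^0\ne0$, let $p_k=u_ka_k^0/\|a^0\|_u$. Then $\|p\|\le\sqrt{\bar u}$, $\langle a^0,p\rangle=\|a^0\|_u$, and $|\langle x,p\rangle|\le\|x\|_u$ for all $x$. Assumption 1 along $\theta^0-tp$ gives, for every $T\ge0$,
$$\Delta\ge T(\|a^0\|_u-b)-\lambda\sqrt{\bar u}\,T^2/2.$$
Hence $\|a^0\|_u\le b+(2\lambda\sqrt{\bar u}\,\Delta)^{1/2}$. ∎

*Proof of Theorem 1.* Take $\alpha=64\gamma L$, so that $\alpha\bar w\le1$. Define $\bar\theta^s=\theta^s+(\gamma\beta/\alpha)v^s$. Iteration (2) gives $\bar\theta^s=\bar\theta^{s-1}-\gamma v^s$.

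The segment from $\bar\theta^{s-1}$ to $\bar\theta^s$ lies within distance $\gamma\|v^s\|/\alpha$ of $\theta^s$. By Assumption 1,
$$f(\bar\theta^s)-f(\bar\theta^{s-1})\le-\gamma\langle a^s,v^s\rangle+\gamma\|v^s\|\big(B+\|v^s\|/64\big).$$
Summing over $1\le s<S$ and using Lemma 1 gives $(a,v)\le\Xi^2+BX+X^2/64$. Since $\sqrt{BX}\le2B+X/8$,
$$\sqrt{(a,v)_+}\le\Xi+2B+X/4.$$

The definition of $\bar\theta$ also gives $[\theta-\theta^{\cdot-j}]\le\gamma X(j+2/\alpha)$. Apply Lemma 2 with unit weights and use $\sum_jj\alpha\beta^{j-1}=1/\alpha$ to obtain
$$[e]\le2B+\tfrac3{64}X+\tfrac14\Xi.$$
Moreover, $Z\le[e]+16\sqrt{\gamma L}\,\nu$. Substituting into the definition of $X$ gives
$$\tfrac{39}{64}X\le\tfrac74\Xi+8B+48\sqrt{\gamma L}\,\nu.$$
Finally,
$$[a]\le[m]+[e]\le\tfrac{67}{64}X+2B+\tfrac14\Xi\le4\Xi+16B+83\sqrt{\gamma L}\,\nu.\qquad∎$$

## Supplementary Material B: Proof of Theorem 2

The average $m^s$ may involve points farther than $\delta$ from $\theta^s$, so it does not directly certify stationarity. We obtain certificates by cutting the trajectory into short pieces.

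**Lemma 3.** *Every trajectory satisfies*
$$\sum_{s<S}\mathcal G_\delta(\theta^s)\le\sum_{s<S}\|m^s\|+\frac{\|m^S\|}\alpha+\frac2{\alpha\delta}\sum_{s=1}^{S-1}\|m^s\|\,\|\theta^s-\theta^{s-1}\|.$$

*Proof.* Let $l_s=\sum_{i=1}^s\|\theta^i-\theta^{i-1}\|$, and let $U$ be uniform on $[0,\delta)$. Group the indices $0,\dots,S-1$ by the value of $\lfloor(l_s+U)/\delta\rfloor$. Each group is an interval $I=\{s',\dots,s''-1\}$ whose iterates lie within $\delta$ of one another. By (6),
$$\sum_{s\in I}\mathcal G_\delta(\theta^s)\le\Big\|\sum_{s\in I}a^s\Big\|\le\sum_{s\in I}\|m^s\|+\frac{\|m^{s'}\|+\|m^{s''}\|}\alpha.$$
An index $s\ge1$ starts a group with probability at most $\|\theta^s-\theta^{s-1}\|/\delta$. Sum over the groups, use $m^0=0$, and average over $U$. ∎

*Proof of Theorem 2.* The multiplier $\zeta_s$ is independent of $(\theta^{s-1},v^s,m^s)$, and its density equals its tail function $e^{-t}$. As in [10], Assumption 1 and Fubini's theorem give
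$$\mathbb E\big[f(\theta^s)-f(\theta^{s-1})\big]=-\gamma\,\mathbb E\int_0^\infty e^{-t}\langle a(\theta^{s-1}-t\gamma v^s),v^s\rangle\,dt=-\gamma\,\mathbb E\langle a^s,v^s\rangle.$$
Hence $(a,v)\le\Xi^2$. Since $\mathbb E\zeta_s^2=2$, Lemma 1 also gives $[\theta-\theta^{\cdot-j}]\le\sqrt2\,j\gamma X$.

Let $b=\sqrt{V/M}$. Subdividing a segment and applying Assumption 3 to each piece shows that
$$\|a(\theta)-a(\theta')\|_w\le b+(b/\delta)\|\theta-\theta'\|.$$
Lemma 2 with weights $w$ now yields
$$Z\le2\sqrt\alpha(b+\nu)+\frac{\sqrt2\,\gamma b}{\delta\sqrt\alpha}X+\sqrt{\frac{2b\sqrt{\bar w}\,\Delta}{\delta S}}\le2\sqrt\alpha(b+\nu)+\frac X6+\frac\Xi2.$$
The second inequality uses $10\gamma b\le\delta\sqrt\alpha$ and $\alpha\bar w\le1$. Since $X\le\Xi+3Z$, we obtain $X\le5\Xi+12\sqrt\alpha(b+\nu)=Y$.

Take expectations in Lemma 3, and use $\mathbb E\zeta_s=1$, Cauchy–Schwarz and Lemma 1:
$$\frac1S\sum_{s<S}\mathbb E\,\mathcal G_\delta(\theta^s)\le[m]+\frac{\mathbb E\|m^S\|}{\alpha S}+\frac{2\gamma}{\alpha\delta}[m][v]\le3Y+\frac{2\gamma}{\alpha\delta}Y^2.\qquad∎$$

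## Supplementary Material C: Proof of Theorem 3

Auxiliary notation in this section is local. Steps 1–6 prove the bound of order $\Delta V/(\delta\epsilon^3)$ with exact gradients, which suffices when $\sigma^2\le V$. Step 7 treats $\sigma^2>V$.

### Step 1: Parameters

With exact gradients, block $k$ of $\nabla f(\theta^s)$ is first usable for choosing $\theta^{s+p_k}$, where $p_k=1+\lfloor D_k/M\rfloor$. Note that $(M+D_k)/2\le Mp_k\le M+D_k$. Define
$$V'=\sum_kp_kB_k^2,\qquad\tau=\Big\lfloor\frac{V'}{10^6\epsilon^2}\Big\rfloor,\qquad\ell=304\,\delta,\qquad J=\Big\lfloor\frac\Delta{72\,\epsilon\ell}\Big\rfloor.$$
For small $c$, the hypotheses give $\tau\ge\max_kp_k$ and $J\ge2$. Since $M(J-1)\tau=\Omega(\Delta V/(\delta\epsilon^3))$, it is enough to defeat algorithms with $S\le(J-1)\tau$.

Put
$$n_k=\lceil\tau/p_k\rceil,\qquad\pi_k=p_kB_k^2/V',\qquad\bar B=\Big(\sum_kB_k^2\Big)^{1/2},\qquad b_k=B_k/\bar B.$$
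Then $\sum_k\pi_k=\sum_kb_k^2=1$. From $n_k\le2\tau/p_k$ and $V'\le\tau\bar B^2$ we get
$$\epsilon b_k\le10^{-3}B_k,\qquad\epsilon\sqrt{\pi_kn_k}\le\sqrt2\cdot10^{-3}B_k.\tag{9}$$

We use the smooth function $F:\mathbb R^J\to\mathbb R$ of [12]. By [13, Lemma 2], it has the following properties.

- **(F1)** $F(0)-\inf F\le12J$, the gradient $\nabla F$ is $152$-Lipschitz, and $\|\nabla F\|_\infty\le23$.
- **(F2)** If $j\ge2$ and $|u_l|\le1/2$ for all $l\ge j-1$, then $\partial_jF(u)=0$.
- **(F3)** If $|u_J|\le1$, then some $j$ has $|u_j|\le1$ and $|\partial_jF(u)|>1$.

We will choose a small $\eta\le1/(16\tau)$, a large radius $R$, and finally a large dimension $d$. Constants in $O(\cdot)$ below may depend on the parameters above, but not on $\eta$, $R$, $d$ or the point of evaluation.

### Step 2: One inner chain per module

For each $j\le J$, introduce an *anchor* variable $z_j$ and *link* variables $z_{jki}$, where $k\le K$ and $i\le n_k$. Together they form group $j$. We write $\iota$ for a generic index and $z^\circ=(z_1,\dots,z_J)$.

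Fix a smooth odd function $\psi$ with $\psi(t)=t$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi'=0$ outside $(-2,2)$. Thus $|\psi|\le2$. Define
$$h_{jk,n_k+1}=z_j,\qquad h_{jki}=h_{jk,i+1}+\eta\,\psi\Big(\frac{z_{jki}-h_{jk,i+1}}\eta\Big).$$
Each $\nabla h_{jki}$ is a convex combination of the basis vector $\mathbf e_{jki}$ and $\nabla h_{jk,i+1}$. Hence $\nabla h_{jk1}$ is a probability vector. Also $|h_{jk1}-z_j|\le2\tau\eta\le1/8$, and a link has positive weight in $\nabla h_{jk1}$ only if it lies within $2\tau\eta$ of $z_j$.

Fix a smooth $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and $0$ outside $(-1/4,1/4)$. Let $\Pi_0=0$, let $\Pi_j=\prod_{l\ge j}\kappa(z_l)$ for $j\ge1$, and put $\chi_j=\Pi_j-\Pi_{j-1}$. Then $\chi_j\ge0$ and $\sum_j\chi_j\le1$. Define
$$u_j=z_j+\chi_j\sum_k\pi_k(h_{jk1}-z_j),\qquad H(z)=F(u).$$
The chain rule and (F1) give
$$\nabla H=\sum_j\partial_jF(z^\circ)\,\mu_j+O(\eta),\qquad\mu_j=(1-\chi_j)\mathbf e_j+\chi_j\sum_k\pi_k\nabla h_{jk1}.\tag{10}$$
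Each $\mu_j$ is a probability vector supported on group $j$.

Assign two times to every variable:
$$T_j=T_j'=j\tau,\qquad T_{jki}=(j-1)\tau+ip_k,\qquad T'_{jki}=T_{jki}-p_k.$$
Call a variable *small* if its absolute value is at most $\eta/4$.

**Lemma 4.** *Let $s\ge0$, and suppose $z_\iota$ is small whenever $s<T_\iota$. Then $\partial_\iota H(z)=0$ whenever $s<T'_\iota$.*

*Proof.* Downward induction on $i$ shows:

$(*)$ If $z_j$ and all $z_{jki'}$ with $i'\ge i$ are small, then $h_{jki}=z_{jki}$ in a neighborhood of $z$.

*Anchor $j$, with $s<j\tau$.* The anchors $z_l$ with $l\ge j$ and the links $z_{jkn_k}$ are small. By $(*)$, no $h_{jk1}$ depends locally on $z_j$. Neither does any $\chi_l$. Thus $\partial H/\partial z_j=(1-\chi_j)\partial_jF(u)$. If $j=1$ or $|z_{j-1}|\ge1/4$, then $\chi_j=1$. Otherwise $|u_l|\le1/2$ for all $l\ge j-1$, and (F2) applies.

*Link $(j,k,1)$, with $s<(j-1)\tau$.* Here $j\ge2$, and all anchors $z_l$ with $l\ge j-1$ are small. So $\partial_jF(u)=0$ by (F2). The link enters $H$ only through $u_j$.

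*Link $(j,k,i)$, with $i\ge2$ and $s<T_{jk,i-1}$.* Since $(n_k-1)p_k<\tau$, we have $s<j\tau$. Hence $(*)$ gives $h_{jk,i-1}=z_{jk,i-1}$ locally, and $H$ does not depend locally on $z_{jki}$. ∎

### Step 3: Embedding into the modules

Give each link $(j,k,i)$ its own copy $\mathcal E_{jki}$ of $\mathbb R^d$ inside module $k$. For each anchor $j$, take one further copy in every module, and let
$$\mathcal E_j=\{(b_1x,\dots,b_Kx):x\in\mathbb R^d\}.$$
These subspaces are mutually orthogonal. A vector $x\in\bigoplus_j\mathcal E_j$ has a module-$k$ component of norm $b_k\|x\|$.

Let $\theta_\iota$ be the projection of $\theta$ onto $\mathcal E_\iota$, and draw independent uniform unit vectors $\phi_\iota\in\mathcal E_\iota$. Let $\rho(x)=R\,\psi(\|x\|/R)\,x/\|x\|$. This map is the identity for $\|x\|\le R$ and is bounded by $2R$. Its Jacobian has norm at most one and is $O(1/R)$-Lipschitz. Set
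$$z_\iota(\theta)=\frac{\langle\phi_\iota,\rho(\theta_\iota)\rangle}{\ell_\iota},\qquad\ell_j=\ell,\qquad\ell_{jki}=\ell\sqrt{\pi_k/n_k}.$$
With $\Gamma=138\,\epsilon\sqrt J+\bar B$, the loss is
$$f=f_0+f_1,\qquad f_0(\theta)=6\epsilon\ell\,H(z(\theta)),\qquad f_1(\theta)=5\Gamma\sqrt{R^2+\|\theta\|^2}.$$
It is continuously differentiable, and $f(0)-\inf f\le72\,\epsilon\ell J\le\Delta$.

### Step 4: Verification of (4)

Let $\tilde\phi_\iota=\ell_\iota\nabla z_\iota\in\mathcal E_\iota$, so that $\|\tilde\phi_\iota\|\le1$. By (10), $\nabla f_0=G_1+G_2+G_3+O(\eta)$, where the three parts are as follows.

- $G_1=6\epsilon\sum_j\partial_jF(z^\circ)\tilde\phi_j$. The map $\theta\mapsto z^\circ$ is $(1/\ell)$-Lipschitz, so $\nabla F(z^\circ)$ changes by at most $1/2$ over distance $\delta$. Hence $G_1$ changes by at most $3\epsilon+O(1/R)$.
- $G_2=-6\epsilon\sum_j\partial_jF(z^\circ)(1-\mu_{jj})\tilde\phi_j$, where $\mu_{jj}\ge1-\chi_j$ is the anchor entry of $\mu_j$. Since $\sum_j\chi_j\le1$, we have $\|G_2\|\le138\epsilon$.
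- $G_3$ collects the link terms. The links of module $k$ have total weight at most $\sum_j\chi_j\pi_k\le\pi_k$. So the module-$k$ component of $G_3$ has norm at most $138\epsilon\sqrt{\pi_kn_k}$.

Both $G_1$ and $G_2$ lie in $\bigoplus_j\mathcal E_j$, and $\nabla f_1$ is $O(1/R)$-Lipschitz. By (9), over distance $\delta$ the block $\nabla_kf$ changes by at most
$$279\,\epsilon b_k+276\,\epsilon\sqrt{\pi_kn_k}+O(\eta+1/R)\le0.67B_k+O(\eta+1/R).$$
Thus (4) holds for small $\eta$ and large $R$. We also have $\|G_1+G_2\|\le138\epsilon\sqrt J$ and $\|G_3\|\le0.2\bar B$, so $\|\nabla f_0\|\le\Gamma$.

### Step 5: No stationary point before the last anchor

We claim that, for small $\eta$ and large $R$,
$$|z_J(\theta)|\le1\quad\Longrightarrow\quad\mathcal G_\delta(\theta)>2\epsilon.\tag{11}$$

Suppose first that $\|\theta\|\ge R/2$. Then $\|\nabla f_1(\theta)\|\ge\sqrt5\,\Gamma$. Every gradient of $f$ on the $\delta$-ball around $\theta$ lies within $\Gamma+O(1/R)$ of $\nabla f_1(\theta)$. Hence $\mathcal G_\delta(\theta)\ge\Gamma>2\epsilon$.

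Now suppose $\|\theta\|<R/2$, so that $\rho$ acts as the identity throughout the ball. Choose $j$ by applying (F3) to $z^\circ(\theta)$. On the ball, $\partial_jF(z^\circ)$ has constant sign and absolute value at least $1/2$.

Let $I$ be the set of indices that have positive weight in $\mu_j$ somewhere on the ball, and put $x=\sum_{\iota\in I}\ell_\iota\phi_\iota$. Then
$$\|x\|^2\le\ell^2+\sum_kn_k\,\ell^2\pi_k/n_k=2\ell^2.$$
Each $\iota\in I$ satisfies $|z_\iota|\le|z_j|+1/8\le2$ at some point of the ball. Hence $|\langle\phi_\iota,\theta'\rangle|\le2\ell_\iota+2\delta$ at every point $\theta'$ of the ball, and so $\langle\nabla f_1(\theta'),x\rangle=O(1/R)$.

Since $\mu_j$ has total mass one on $I$, equation (10) gives
$$\langle\nabla f(\theta'),x\rangle=6\epsilon\ell\,\partial_jF(z^\circ(\theta'))+O(\eta+1/R).$$
Every convex combination of these gradients therefore has norm at least $3\epsilon/\sqrt2-O(\eta+1/R)>2\epsilon$. This proves (11).

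### Step 6: The pipeline cannot reach the last anchor

Insert dummy queries and regard the output as query number $S-1+\max_kp_k<J\tau$. By that time all outstanding blocks have arrived.

Run the algorithm against a simulated oracle. At query $s$, with the prescribed delays, this oracle returns $f(\theta^s)$ and
$$\nabla f_1(\theta^s)+6\epsilon\ell\sum_{\iota:\,T'_\iota\le s}\partial_\iota H(z(\theta^s))\,\nabla z_\iota(\theta^s).$$
The vector $\nabla z_{jki}$ lies in module $k$, so it first reaches the algorithm at time $T'_{jki}+p_k=T_{jki}$. The vector $\nabla z_j$ arrives after time $T_j$.

Fix $\iota$, and condition on the algorithm's random seed and on all hidden vectors other than $\phi_\iota$. For $s<T_\iota$, the vector $x_s=\rho(\theta_\iota^s)$ depends on $\phi_\iota$ only through the earlier scalars $\langle\phi_\iota,x_{s'}\rangle$.

Orthonormalize the $x_s$ in order, obtaining at most $J\tau$ vectors $o_1,o_2,\dots$. Given the inner products of $\phi_\iota$ with $o_1,\dots,o_{i-1}$, the vector $o_i$ is determined. The remaining component of $\phi_\iota$ has norm at most one and is rotation invariant in their orthogonal complement. Thus $\mathbb E\langle\phi_\iota,o_i\rangle^2\le1/(d-J\tau)$. Since $\|x_s\|\le2R$,
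$$\mathbb E\max_{s<T_\iota}\langle\phi_\iota,x_s\rangle^2\le\frac{4R^2J\tau}{d-J\tau}.$$

Take $d$ large. By Markov's inequality and a union bound over the finitely many $\iota$, with probability at least $3/4$ every $z_\iota(\theta^s)$ with $s<T_\iota$ is small. On this event, Lemma 4 shows that every simulated answer is the true answer, so the simulated and true runs coincide. The output then has small $z_J$, and (11) applies.

Hence $\mathbb E\,\mathcal G_\delta\ge3\epsilon/2$ on average over the hidden vectors. The same bound therefore holds for some fixed choice of them.

### Step 7: The noise term

We use [13, Theorem 3]. There are absolute constants $c_1,c_2>0$ such that, for $\epsilon'\le c_1\sqrt{L\Delta}$, the following holds. There is a distribution over $L$-smooth losses with initial gap at most $\Delta$, equipped with unbiased gradient oracles of variance at most $\sigma^2$, on which every randomized algorithm needs at least $c_2L\Delta\sigma^2/\epsilon'^4$ queries to achieve $\mathbb E\|\nabla f\|\le\epsilon'$. The algorithm may observe exact loss values.

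Apply this result with $L=\epsilon/\delta$ and $\epsilon'=2\epsilon$, which is allowed because $\delta\epsilon\le c\Delta$. Place the loss on a subspace $\{(b_1x,\dots,b_Kx)\}$ and extend it by orthogonal projection. Over distance $\delta$, block $k$ of its gradient changes by at most $b_k\epsilon\le B_k$, so (4) holds.

Moreover, $\|\nabla f\|\le\mathcal G_\delta+\epsilon$. Achieving $\mathbb E\,\mathcal G_\delta\le\epsilon$ therefore requires $\Omega(\Delta\sigma^2/(\delta\epsilon^3))$ batches, even without delays. This settles the case $\sigma^2>V$ and completes the proof. ∎
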